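# On the Largest Residual in String Averaging for Sparse Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether component-wise string averaging makes every residual of a sparse common fixed point problem small in a number of iterations that is independent of the size of the problem. The operators are directed, and the strings have bounded length and overlap and act on cliques of a fixed infinite connected graph of bounded degree. The relaxation parameters stay away from 0 and 2, and the starting point and some solution lie in the unit cube. No regularity is assumed. With residuals measured in root mean square over the first $K$ iterations, the answer is affirmative if and only if the graph has subquadratic growth. On the $d$-dimensional lattice the worst case is of order $K^{(d-2)/4}$, which increases with $K$ when $d\ge3$. Clipping the iterates to the cube moves the threshold to uniform recurrence. Clipping together with a suitable tolerance moves it to subexponential growth and gives the exact order $K^{-1/(d+2)}$ on the lattice. All lower bounds are realized by linear equations with at most two unknowns each.

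## 1 Introduction

Let $T_1,\dots,T_m$ be directed operators on $R^n$ that have a common fixed point. To find such a point when each operator changes only a few components, Censor and Segal [6] apply the operators along strings and then average each component over those strings that can change it. Their scheme extends the component-averaged row projections (CARP) method of Gordon and Gordon [12].

The size of the problem appears nowhere in this iteration, because each component is divided only by the number of strings that touch it. It does appear in the analysis. Fejér monotonicity controls a sum over all components. If the initial error is of order one in each component, it gives a residual of order $K^{-1/2}$ after $K$ iterations for a typical string, but only $\sqrt{n/K}$ for the worst string. We therefore ask:

> *Does component-wise string averaging make all residuals small in a number of iterations that does not depend on $n$?*

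We answer this question for the original scheme and for two inexpensive modifications. The first clips the iterates to a cube known to contain a solution. The second also shortens every step by a fixed tolerance.

Our strings have bounded length and overlap and act on cliques of a graph $G$ of bounded degree. The relaxation parameters stay away from 0 and 2, and the starting point and a solution lie in $[-1,1]^n$. We measure the root mean square residual of the worst string over $K$ iterations, and take the worst case over problems of all sizes. The table shows when this quantity tends to zero, and its exact order on the lattice $\mathbb Z^d$.

| Version | Tends to zero if and only if $G$ | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|---|
| Plain | has subquadratic growth | $K^{-1/4}$ | $1$ | $K^{(d-2)/4}$ |
| Clipped | is uniformly recurrent | $K^{-1/4}$ | $(\log K)^{-1/2}$ | $1$ |
| Clipped, best tolerance | has subexponential growth | $K^{-1/3}$ | $K^{-1/4}$ | $K^{-1/(d+2)}$ |

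Thus, in three dimensions, the plain scheme can collect small errors from a large region and concentrate them on one constraint. Clipping prevents the growth, but the violation can still persist for arbitrarily long. Adding a tolerance gives a size-independent guarantee in every dimension.

Section 2 fixes the setting. Section 3 contains the algorithms, the upper and lower bounds, and the main theorem. Section 4 treats convex feasibility, where the bounds hold for all constraints at a single computable point.

### 1.1 Earlier work

String averaging was introduced in [4]. Component averaging was developed in [12, 6] and is taken up again in the recent work [5]. Convergence rates for fixed point methods are usually derived from a regularity hypothesis on the whole family, see [1, 2], and depend on its regularity constants. Cegielski and Censor [3] obtain Fejér monotonicity of each separate component. They require the operators to be component-wise cutters, which forces the fixed point sets to be Cartesian products.

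Floréen, Kaski, Musto and Suomela [9] give size-independent guarantees for max-min linear programs on slowly growing graphs. Their algorithm averages exact solutions of subproblems on large balls. We know of no earlier size-independent bounds on the individual residuals of the scheme of [6].

Several of our tools come from other fields. Exponential weights in energy estimates go back to Gaffney [10]; see Coulhon, Grigor'yan and Zucca [7] for Markov chains. Davies and Simon [8] showed that a Schrödinger semigroup can contract $L^2$ and grow in $L^\infty$, and our test systems use the ground state transformation familiar from that theory. Capacities and flows are used as in Lyons and Peres [14]. A slowly decaying weight on a graph of subexponential growth was used for majority dynamics by Moran [15] and by Ginosar and Holzman [11]. Replacing equations by slabs is an old device, see Herman [13].

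## 2 Sparse directed operators on a graph

**Definition 1** *An operator $T:R^n\to R^n$ is* directed *if*
$$\langle T(y)-y,\;z-y\rangle\ \ge\ \|T(y)-y\|^2\quad\text{for all } y\in R^n,\ z\in\operatorname{Fix}T. \tag{1}$$
*An index $j$ is a* void *of $T$ if $(T(y)-y)_j=0$ for all $y$.*

Let $S_1,\dots,S_t$ be strings of indices that together cover $\{1,\dots,m\}$. The *support* $J_p$ of $S_p$ consists of those $j$ that fail to be a void of at least one $T_i$, $i\in S_p$. As in [6], put $I_j:=\{p\mid j\in J_p\}$ and $s_j:=|I_j|$.

Throughout, $G$ is an infinite connected graph with all degrees at most $\Delta$. Its distance is denoted by $\operatorname{dist}$ and its closed balls by $B(o,r)$.

**Definition 2** *A* problem on $G$ *is a family of directed operators and strings, with components indexed by a finite set $W$ of vertices of $G$, such that:*

*(i) every $J_p$ is nonempty and its elements are pairwise adjacent in $G$;*

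*(ii) $1\le s_j\le\Delta+1$ for all $j\in W$;*

*(iii) the cube $Q:=[-1,1]^W$ contains a common fixed point $z$.*

In particular, $|J_p|\le\Delta+1$. Supports of a larger bounded diameter are accommodated by adding edges to $G$, and a larger overlap by increasing $\Delta$.

**Definition 3** *For $r\ge0$, $\alpha>0$ and an integer $K\ge1$, let*
$$V(r):=\sup_o|B(o,r)|,\qquad Z(\alpha):=\sup_o\sum_j e^{-\alpha\operatorname{dist}(o,j)},\qquad \alpha_K:=\inf\{\alpha>0\mid Z(\alpha)\le K\alpha^2\}.$$
*Let $\kappa(K):=\sup_o\kappa_o(K)$, where*
$$\kappa_o(K):=\inf\Big\{\sum_{\text{edges }\{j,l\}}(\phi_j-\phi_l)^2+\frac1K\sum_j\phi_j^2\ \Big|\ \phi\text{ finitely supported},\ \phi_o=1\Big\}. \tag{2}$$
*The graph has* subquadratic growth *if $V(r)=o(r^2)$ and* subexponential growth *if $\log V(r)=o(r)$. It is* uniformly recurrent *if $\kappa(K)\to0$.*

The limit of $\kappa_o(K)$ is the effective conductance from $o$ to infinity. Hence, for vertex-transitive graphs, uniform recurrence is just recurrence of the simple random walk [14, Chapter 2].

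Writing $e^{-a}=\int_a^\infty e^{-u}du$, we get
$$e^{-\alpha r}V(r)\le Z(\alpha)\le\int_0^\infty e^{-u}V(u/\alpha)\,du. \tag{3}$$
Since $Z\ge1$ and $Z(1+\log\Delta)\le2$, and since the indicator of $o$ is admissible in (2), we also have
$$0<\alpha_K\le2+\log\Delta,\qquad 1/K\le\kappa_o(K)\le\Delta+1. \tag{4}$$

## 3 The string averaging scheme and its residuals

### 3.1 Three versions of the algorithm

Fix an integer $N\ge1$ and $\varepsilon\in(0,1]$. The letters $c,C$ denote positive constants that depend only on $\Delta,N,\varepsilon$ and may change from line to line. We write $a_+:=\max\{a,0\}$.

**Algorithm 4**

***Initialization:*** *Choose $x^0\in Q$ and a tolerance $\eta\ge0$.*

***Iterative step:*** *Given $x^k$, proceed as follows.*

*(i) For each $p$, start from $y=x^k$ and perform at most $N$ steps of the form*
$$y\leftarrow y+\lambda\Big(1-\frac{\eta}{\|T_i(y)-y\|}\Big)_+(T_i(y)-y),\qquad i\in S_p,\quad\lambda\in[\varepsilon,2-\varepsilon], \tag{5}$$
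*using every $i\in S_p$ at least once. No move is made if $T_i(y)=y$. Call the end-point $\bar x^p$.*

*(ii) Compute $\tilde x_j:=s_j^{-1}\sum_{p\in I_j}\bar x_j^p$ for all $j\in W$.*

*(iii) Set either $x^{k+1}:=\tilde x$, or $x^{k+1}:=P_Q(\tilde x)$, the point obtained by clipping each component to $[-1,1]$.*

*The* plain *version has $\eta=0$ and never clips. The* clipped *version has $\eta=0$ and always clips. The* tolerance *version has $\eta>0$ and always clips.*

The plain version is [6, Algorithm 14], with relaxation parameters kept away from 0 and 2. If $T_i$ is an orthogonal projection, then (5) is a relaxed projection onto the $\eta$-neighborhood of its set. The order of the steps and the values of $\lambda$ may vary arbitrarily during the run.

**Definition 5** *The* residual *$\rho_p^k$ is the largest value of $\|T_i(y)-y\|$ met by the string $S_p$ in iteration $k$. For each version put*
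$$\mathcal R(K):=\sup\Big(\frac1K\sum_{k=0}^{K-1}(\rho_p^k)^2\Big)^{1/2},$$
*where the supremum is over all problems on $G$, all runs and all $p$. We write $\mathcal R_{\rm plain}$, $\mathcal R_{\rm clip}$ and $\mathcal R_\eta$ for the three versions.*

Our question is whether $\mathcal R(K)\to0$.

### 3.2 A localized Fejér inequality

For weights $\omega_j\ge0$ define
$$E^k:=\sum_{j\in W}s_j\omega_j(x_j^k-z_j)^2,\qquad \omega^p:=\max_{J_p}\omega,\qquad \operatorname{osc}_p\omega:=\max_{J_p}\omega-\min_{J_p}\omega.$$
Also put $u_p^k:=\big(\sum_{j\in J_p}(x_j^k-z_j)^2\big)^{1/2}$ and $\delta_p^k:=(\rho_p^k-\eta)_+$.

**Lemma 6** *In all three versions,*
$$E^{k+1}-E^k\le\sum_{p=1}^t\delta_p^k\Big(4Nu_p^k\operatorname{osc}_p\omega-\varepsilon\,\omega^p(\delta_p^k+2\eta)\Big). \tag{6}$$

**Proof.** Write a step (5) as $y\leftarrow y+\lambda v$. The vector $v$ is a nonnegative multiple of $T_i(y)-y$ and has length $(\|T_i(y)-y\|-\eta)_+$. By (1), $\langle v,z-y\rangle\ge\|v\|(\|v\|+\eta)$. Therefore
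$$\|y+\lambda v-z\|^2-\|y-z\|^2\le-\lambda(2-\lambda)\|v\|^2-2\lambda\eta\|v\|\le-\varepsilon\|v\|(\|v\|+2\eta).$$
The largest $\|v\|$ along $S_p$ equals $\delta_p^k$, and every step is supported in $J_p$. Put $\gamma_{pj}:=(\bar x_j^p-z_j)^2-(x_j^k-z_j)^2$. Then
$$\|\bar x^p-x^k\|\le2N\delta_p^k,\qquad\sum_{j\in J_p}\gamma_{pj}\le-\varepsilon\delta_p^k(\delta_p^k+2\eta). \tag{7}$$

Clipping does not increase the distance of a component from $z_j$. By convexity of the square,
$$E^{k+1}-E^k\le\sum_p\sum_{j\in J_p}\omega_j\gamma_{pj}=\sum_p\Big(\omega^p\sum_{j\in J_p}\gamma_{pj}+\sum_{j\in J_p}(\omega^p-\omega_j)(-\gamma_{pj})\Big).$$
Finally, $-\gamma_{pj}\le2|\bar x_j^p-x_j^k|\,|x_j^k-z_j|$. The Cauchy–Schwarz inequality and (7) give (6). ■

The positive term in (6) accounts for error carried into the region where $\omega$ is large. Each version controls this term in a different way.

**Proposition 7** *For every problem on $G$, every run, every string $S_q$ and every $K\ge1$:*

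*(i) in the plain version, $\sum_{k<K}(\rho_q^k)^2\le C\,Z(c/\sqrt K)$;*

*(ii) in the clipped version, $\sum_{k<K}(\rho_q^k)^2\le C\,K\kappa(K)$;*

*(iii) in the tolerance version, with $\theta:=\varepsilon/(8N\sqrt{\Delta+1})$,*
$$\sum_{k=0}^\infty\delta_q^k(\delta_q^k+\eta)\le C\,Z(\theta\eta). \tag{8}$$

**Proof.** Fix $o\in J_q$. In (i) and (iii) we take $\omega_j=e^{-\alpha\operatorname{dist}(o,j)}$. Since each $J_p$ is a clique,
$$\omega^q=1,\quad\operatorname{osc}_p\omega\le\alpha\omega^p,\quad\omega_j\le\omega^p\le e^\alpha\omega_j\ \ (j\in J_p),\quad E^0\le4(\Delta+1)Z(\alpha). \tag{9}$$

(i) Take $\alpha:=(24N^2K/\varepsilon)^{-1/2}\le1$. We have
$$4N\alpha u_p^k\rho_p^k\le\frac\varepsilon2(\rho_p^k)^2+\frac{8N^2\alpha^2}{\varepsilon}(u_p^k)^2,\qquad\sum_p\omega^p(u_p^k)^2\le3E^k.$$
Thus (6) becomes
$$E^{k+1}+\frac\varepsilon2\sum_p\omega^p(\rho_p^k)^2\le\Big(1+\frac1K\Big)E^k.$$
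Hence $E^k\le eE^0$ for $k\le K$. Summing over $k<K$ gives
$$\sum_{k<K}\sum_p\omega^p(\rho_p^k)^2\le\frac{2(1+e)}\varepsilon E^0\le C\,Z(\alpha). \tag{10}$$

(ii) All iterates lie in $Q$, so $u_p^k\le2\sqrt{\Delta+1}$. Let $\phi$ be admissible in (2). Replacing it by $|\phi|$, we may assume $\phi\ge0$. For $\omega=\phi^2$ we have $\operatorname{osc}_p\omega\le2\sqrt{\omega^p}\operatorname{osc}_p\phi$, so (6) gives
$$E^{k+1}-E^k\le-\frac\varepsilon2\sum_p\omega^p(\rho_p^k)^2+C\sum_p(\operatorname{osc}_p\phi)^2.$$
A nonzero $\operatorname{osc}_p\phi$ is attained on an edge inside $J_p$, and each edge lies in at most $\Delta+1$ supports. Also $\omega^q\ge1$ and $E^0\le C\sum_j\phi_j^2$. Sum over $k<K$ and take the infimum over $\phi$.

(iii) Again $u_p^k\le2\sqrt{\Delta+1}$. With $\alpha:=\theta\eta$, (9) gives $4Nu_p^k\operatorname{osc}_p\omega\le\varepsilon\eta\,\omega^p$. Thus (6) yields
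$$E^{k+1}-E^k\le-\varepsilon\,\delta_q^k(\delta_q^k+\eta),$$
and (8) follows by summation. ■

By (8), during the whole run a given string has a residual of $2\eta$ or more in at most $C\,Z(\theta\eta)/\eta^2$ iterations.

### 3.3 A family of test systems

All three lower bounds come from one construction. Let $H$ be a finite connected subgraph of $G$, with vertex set $W$ and a root $o$, and let $h\in R^W$ be positive. Consider the system
$$x_o=0,\qquad x_j/h_j=x_l/h_l\quad\text{for every edge }\{j,l\}\text{ of }H. \tag{11}$$
Each equation forms its own string, which performs one step, with $\lambda=1$, of the orthogonal projection onto its hyperplane. This is a problem on $G$, with $z=0$.

Let $\mathbf e_j$ be the standard unit vectors. The unit normals of the hyperplanes are $\mathbf e_o$ and
$$\sqrt{g_{jl}}\Big(\frac{\mathbf e_j}{h_j}-\frac{\mathbf e_l}{h_l}\Big),\qquad g_{jl}:=(h_j^{-2}+h_l^{-2})^{-1}\ge\tfrac12\min\{h_j^2,h_l^2\}.$$
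Let $A$ be the sum of $aa^{T}$ over these normals $a$. Put $\Sigma:=\operatorname{diag}(s_j)$, $L:=\Sigma^{-1}A$ and $M:=I-L$. The plain iteration is $x^{k+1}=Mx^k$.

The Cauchy–Schwarz inequality on each support gives $0\preceq A\preceq\Sigma$. So $L$ is self-adjoint for $\langle x,y\rangle_\Sigma:=\langle\Sigma x,y\rangle$ and has spectrum in $[0,1]$. The off-diagonal entries of $A$ are nonpositive and $A_{jj}\le s_j$, so $M$ has nonnegative entries. Since $Ah=h_o\mathbf e_o$, we have $Mh\le h$, and therefore, component-wise,
$$h\ge Mh\ge M^2h\ge\dots\ge0. \tag{12}$$

**Lemma 8** *Let $K\ge36$ and define*
$$D(\phi):=\sum_{\text{edges of }H}g_{jl}(\phi_j-\phi_l)^2+\frac1K\sum_{j\in W}h_j^2\phi_j^2.$$
*Suppose that*
$$h_o^2\phi_o^2\le8D(\phi)\quad\text{for all }\phi\in R^W. \tag{13}$$
*Then $(M^kh)_o\ge c_0h_o$ for $0\le k\le K$, where $c_0:=e^{-36}/18$.*

**Proof.** Expand $h$ in a $\Sigma$-orthonormal eigenbasis of $L$, with coefficients $\beta_i$ and eigenvalues $\tau_i$. Put $\mu_i:=\tau_i\beta_i^2/h_o^2$. Since $\langle Lh,y\rangle_\Sigma=h_oy_o$ for every $y$,
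$$(M^kh)_o=h_o\sum_i\mu_i(1-\tau_i)^k. \tag{14}$$
The case $k=0$ shows that $\sum_i\mu_i=1$.

Minimizing in each eigendirection separately gives
$$\min_y\Big(\langle Ay,y\rangle+\frac1K\|y-h\|_\Sigma^2\Big)=h_o^2\sum_i\frac{\mu_i}{1+K\tau_i}.$$
Write $y_j=h_j(1-\phi_j)$. By (13), the minimized expression is at least
$$h_o^2(1-\phi_o)^2+D(\phi)\ge h_o^2\big((1-\phi_o)^2+\phi_o^2/8\big)\ge h_o^2/9.$$
Thus $\sum_i\mu_i/(1+K\tau_i)\ge1/9$. The indices with $K\tau_i>18$ contribute at most $1/18$ to this sum, so the remaining indices have total $\mu$-mass at least $1/18$. For them $\tau_i\le1/2$ and $(1-\tau_i)^k\ge e^{-2K\tau_i}\ge e^{-36}$. Now apply (14). ■

When $H$ is a tree, we write $|j|$ for the depth of $j$. For $j\ne o$ we write $j'$ for its parent, $g_j:=g_{jj'}$ and $\nabla_j:=\phi_{j'}-\phi_j$. Every vertex counts as one of its own descendants.

**Proposition 9** *There are $c>0$ and $K_0$, depending only on $\Delta$, with the following property. For every $K\ge K_0$ and each version, there are a system (11) and a starting point in $Q$ such that $x_o^k\ge0$ for all $k$ and, for $K/2\le k\le K$:*

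*(i) $x_o^k\ge c\sqrt{V(c\sqrt K)/K}$ in the plain version;*

*(ii) $x_o^k\ge c\sqrt{\kappa(K)}$ in the clipped version;*

*(iii) $x_o^k\ge c\,\alpha_K$ in the tolerance version, for any given $\eta>0$.*

**Proof.** (i) Let $r:=\lfloor c_1\sqrt K\rfloor$, where $c_1:=c_0/\sqrt{8(\Delta+1)}$. Take $K_0\ge36$ so large that $r\ge1$. Choose $o$ with $|B(o,r)|=V(r)$, and let $H$ be a shortest-path spanning tree of this ball, rooted at $o$. Let $n_j$ be the number of descendants of $j$, and put
$$h_o^2:=\frac{|W|-1}K\ge\frac{V(r)}{2K},\qquad h_j^2:=1+\frac{rn_j}K\quad(j\ne o).$$
Then $g_j\ge n_j/(2K)$ if $|j|=1$, and $g_j\ge rn_j/(2K)$ if $|j|\ge2$.

Along the path $o,j_1,\dots,j_\nu=j$, where $\nu\le r$, we have
$$\phi_o^2\le3\phi_j^2+3\nabla_{j_1}^2+3r\sum_{i=2}^\nu\nabla_{j_i}^2.$$
Sum over $j\ne o$ and divide by $K$. The edge from $l$ to $l'$ lies on $n_l$ of these paths, so we obtain $h_o^2\phi_o^2\le6D(\phi)$. Thus (13) holds.

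The vector $h$ need not lie in $Q$, so we start instead from $x_o^0:=0$ and $x_j^0:=1$ for $j\ne o$. All iterates are nonnegative. Put $w:=h-x^0$. For $j\ne o$ we have $w_j^2\le rn_j/K$, and $\sum_{j\ne o}n_j=\sum_j|j|\le r(|W|-1)$. Hence
$$\|w\|_\Sigma^2\le(\Delta+1)(r^2+1)h_o^2\le Kc_0^2h_o^2/4.$$
For $k\ge K/2$,
$$(M^kw)_o^2\le\langle AM^kw,M^kw\rangle\le\|w\|_\Sigma^2\max_{0\le\tau\le1}\tau(1-\tau)^{2k}\le\frac{\|w\|_\Sigma^2}{K}\le\frac{c_0^2h_o^2}4.$$
By Lemma 8, $x_o^k=(M^kh)_o-(M^kw)_o\ge c_0h_o/2$ for $K/2\le k\le K$.

(ii) Choose $o$ with $\kappa_o(K)\ge\kappa(K)/2$. For $r\ge1$, let $\kappa_{o,r}$ be the minimum in (2) when $G$ is replaced by the subgraph induced on $B(o,r)$.

For some $r$ we have $\kappa_{o,r}\ge\kappa_o(K)/2$. Otherwise the minimizers, extended by zero, are bounded in $\ell^2$. A pointwise subsequential limit then lies in $\ell^2$, equals 1 at $o$, and by Fatou's lemma gives the form in (2) a value of at most $\kappa_o(K)/2$. This is impossible, because the form is continuous on $\ell^2$ and finitely supported functions are dense.

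Let $H$ be this induced subgraph, and put $h_o^2:=\min\{1,\kappa_{o,r}\}$ and $h_j:=1$ for $j\ne o$. By (4), $h_o^2\ge c\,\kappa(K)$.

To check (13), we may assume $\phi_o=1$. If $\phi_l<1/2$ at some neighbor $l$ of $o$, then $D(\phi)\ge g_{ol}/4\ge h_o^2/8$. Otherwise $\min\{2\phi,1\}$ equals 1 at $o$ and at all its neighbors. Using it as a test function gives
$$\kappa_{o,r}\le4\sum_{\text{edges not at }o}(\phi_j-\phi_l)^2+\frac1K\Big(1+4\sum_{j\ne o}\phi_j^2\Big)\le8D(\phi).$$
The last step uses $g_{jl}=1/2$ away from $o$, and $1\le4\phi_l^2$ at a neighbor $l$ of $o$. So (13) holds.

Start from $x^0:=h\in Q$. By (12), clipping never acts, and Lemma 8 gives the claim.

(iii) Put $\alpha:=\min\{\alpha_K/4,\,1/9\}$. By (4), $\alpha\ge c\,\alpha_K$. If $\eta>\alpha/6$, take the single equation $x_o=0$ and $x_o^0:=\min\{\eta,1\}$. This point never moves, and the claim follows. Assume from now on that $\eta\le\alpha/6$.

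*Choice of the tree.* Since $3\alpha<\alpha_K$, we have $Z(3\alpha)>9K\alpha^2$. Since $G$ is infinite and connected, $Z(3\alpha)\ge\sum_{\nu\ge0}e^{-3\alpha\nu}\ge3$. Hence $Z(3\alpha)>K\alpha^2+2$. So some ball $G'$ of $G$, with its own graph distance $\operatorname{dist}'$, satisfies
$$1+Y:=\max_{o\in G'}\sum_{j\in G'}e^{-3\alpha\operatorname{dist}'(o,j)}>K\alpha^2+2. \tag{15}$$
Let $o$ be a maximizer and let $H$ be a shortest-path spanning tree of $G'$, rooted at $o$. Put $h_o:=\alpha$ and $h_j:=e^{-\alpha|j|}$ for $j\ne o$.

*Verification of (13).* The numbers $\pi_j:=e^{-3\alpha|j|}/Y$, $j\ne o$, sum to 1. Let $F_j$ be the sum of $\pi_l$ over the descendants $l$ of $j$. The $F_j$ at any one depth sum to at most 1. A descendant $l$ of $j$ satisfies $|l|-|j|\ge\operatorname{dist}'(j,l)$, so the maximality in (15) gives
$$F_j\le e^{-3\alpha|j|}(1+Y)/Y\le2e^{-3\alpha|j|}.$$
Averaging along paths gives $\phi_o=\sum_{j\ne o}(\pi_j\phi_j+F_j\nabla_j)$. By the Cauchy–Schwarz inequality,
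$$\phi_o^2\le\Big(K\sum_{j\ne o}\frac{\pi_j^2}{h_j^2}+\sum_{j\ne o}\frac{F_j^2}{g_j}\Big)D(\phi).$$
The first term in parentheses is at most $K/Y\le\alpha^{-2}$. In the second, depth 1 contributes at most $\alpha^{-2}+e^{2\alpha}\le2\alpha^{-2}$. Depth $\nu\ge2$ contributes at most $2e^{-3\alpha\nu}\cdot2e^{2\alpha\nu}$, and these bounds sum to at most $4/\alpha\le\alpha^{-2}$. Thus $h_o^2\phi_o^2\le4D(\phi)$, and (13) holds.

*Removing the tolerance by a translation.* Orient the normals as $a^o:=\mathbf e_o$ and $a^j:=\sqrt{g_j}(\mathbf e_j/h_j-\mathbf e_{j'}/h_{j'})$. Define $w$ by $\langle a^j,w\rangle=\eta$ for all $j\in W$. With $b_j:=h_j/h_{j'}$, this means
$$w_o=\eta,\qquad w_j=b_jw_{j'}+\eta\sqrt{1+b_j^2}.$$
At depth 1 we have $b_j\le1/\alpha$, so $w_j\le3\eta/\alpha$. At greater depths $b_j=e^{-\alpha}\le1-\alpha/2$, which preserves this bound. Hence $0\le w_j\le1/2$ for all $j$.

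Put $\xi^k:=M^kh$. We claim that $\langle a^j,\xi^k\rangle\ge0$ for all $j$ and $k$. For $j=o$ this is (12). For $j\ne o$, let $h^{(j)}$ equal $h$ on the descendants of $j$ and zero elsewhere. It is orthogonal to every normal except $a^j$, and $\langle a^j,h^{(j)}\rangle=\sqrt{g_j}$. By (12),
$$\sqrt{g_j}\,\langle a^j,\xi^k\rangle=\langle A\xi^k,h^{(j)}\rangle=\langle\Sigma(\xi^k-\xi^{k+1}),h^{(j)}\rangle\ge0.$$

Start from $x^0:=w+h/2\in Q$, and suppose that $x^k=w+\xi^k/2$. Then $\langle a^j,x^k\rangle=\eta+\frac12\langle a^j,\xi^k\rangle\ge\eta$. So the step (5) for this equation is exactly $-\frac12\langle a^j,\xi^k\rangle a^j$. Averaging produces $w+\xi^{k+1}/2$, which lies in $Q$ and is not changed by clipping. By induction, $x^k=w+\xi^k/2$ for all $k$. Lemma 8 now gives $x_o^k\ge c_0\alpha/2$ for $k\le K$. ■

### 3.4 Size-independent iteration counts

We can now combine the two sides.

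**Theorem 10** *Let $G$ be an infinite connected graph with degrees at most $\Delta$. There are $c,C,K_0$, depending only on $\Delta,N,\varepsilon$, such that for all $K\ge K_0$,*
$$c\,\frac{V(c\sqrt K)}K\le\mathcal R_{\rm plain}(K)^2\le C\,\frac{Z(c/\sqrt K)}K, \tag{16}$$
$$c\,\kappa(K)\le\mathcal R_{\rm clip}(K)^2\le C\,\kappa(K), \tag{17}$$
$$c\,\alpha_K\le\inf_{\eta>0}\mathcal R_\eta(K)\le C\,\alpha_K. \tag{18}$$
*Consequently, as $K\to\infty$:*

*(i) $\mathcal R_{\rm plain}(K)\to0$ if and only if $G$ has subquadratic growth;*

*(ii) $\mathcal R_{\rm clip}(K)\to0$ if and only if $G$ is uniformly recurrent;*

*(iii) $\inf_{\eta>0}\mathcal R_\eta(K)\to0$ if and only if $G$ has subexponential growth.*

**Proof.** In a test system, the string of the equation $x_o=0$ has residual $|x_o^k|$. At least a third of the indices $0\le k<K$ satisfy $k\ge K/2$, so Proposition 9 gives the three lower bounds.

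The upper bounds in (16) and (17) are Proposition 7(i) and (ii). Since $\rho_q^k\le\eta+\delta_q^k$, inequality (8) gives
$$\mathcal R_\eta(K)\le\eta+C\sqrt{Z(\theta\eta)/K}. \tag{19}$$
If $Z(\alpha)\le K\alpha^2$, the choice $\eta=\alpha/\theta$ makes the right side at most $C\alpha$. This proves (18).

If $V(r)=o(r^2)$, then (3) and dominated convergence give $\alpha^2Z(\alpha)\to0$ as $\alpha\to0$. Together with the two sides of (16), this proves (i). Statement (ii) follows from (17). Since $Z$ is nonincreasing, $\alpha_K\to0$ if and only if $Z(\alpha)<\infty$ for every $\alpha>0$. By (3), this is equivalent to subexponential growth, which proves (iii). ■

**Corollary 11** *Fix $d,\ell\ge1$, and let $G$ be $\mathbb Z^d$ with points at $\ell^1$-distance at most $\ell$ adjacent. Then the orders in the table of Section 1 hold, with constants depending only on $d,\ell,\Delta,N,\varepsilon$. The best tolerance is of order $K^{-1/(d+2)}$.*

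**Proof.** We have $V(r)\asymp(1+r)^d$, so (3) gives $Z(\alpha)\asymp\alpha^{-d}$ for $\alpha\le1$. This yields the first row. It also gives $\alpha_K\asymp K^{-1/(d+2)}$, and hence the third row, which by (19) is attained with $\eta\asymp\alpha_K$.

By Parseval's identity and the Cauchy–Schwarz inequality,
$$\frac1{\kappa(K)}=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{d\zeta}{K^{-1}+\sigma(\zeta)},\qquad\sigma(\zeta):=\sum_{0<\|v\|_1\le\ell}(1-\cos\langle v,\zeta\rangle)\asymp\|\zeta\|^2.$$
The integral is of order $\sqrt K$ for $d=1$, $\log K$ for $d=2$, and $1$ for $d\ge3$. This gives the second row. ■

**Remark 12** The test systems depend on $K$, so the lower bounds do not conflict with convergence on each fixed problem. They concern the three versions of Algorithm 4, and not all possible algorithms. We have not determined what a tolerance achieves without clipping.

## 4 Special case: The convex feasibility problem

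Let $f_1,\dots,f_m$ be convex functions that are $\Lambda$-Lipschitz on $R^n$, and consider the inequalities $f_i(x)\le0$. Let $T_i$ be the subgradient projector of $f_i$. Thus $T_i(y)=y$ if $f_i(y)\le0$, and otherwise $T_i(y)=y-f_i(y)v/\|v\|^2$ with $v\in\partial f_i(y)$. These operators are directed [6, Section 2]. Orthogonal projections are included by taking $f_i$ to be distance functions.

In this setting the bounds of Theorem 10 hold for all constraints at one point.

**Corollary 13** *Suppose that these operators form a problem on $G$. In each version, the mean $\hat x^K:=K^{-1}\sum_{k<K}x^k$ satisfies*
$$\max_{1\le i\le m}f_i(\hat x^K)\le2N\Lambda\,\mathcal R(K).$$
*Up to constants, the lower bounds of Theorem 10 also hold for the worst-case largest violation at $\hat x^K$, already for distance functions to hyperplanes.*

**Proof.** Let $i\in S_p$, and let $y$ be a point at which $T_i$ is used in iteration $k$. Then $f_i(y)\le\Lambda\|T_i(y)-y\|\le\Lambda\rho_p^k$ and $\|y-x^k\|\le2(N-1)\rho_p^k$. Hence $f_i(x^k)\le2N\Lambda\rho_p^k$. Convexity of $f_i$ and the Cauchy–Schwarz inequality give the first assertion. The second follows from Proposition 9, because $x_o^k\ge0$ for all $k$. ■

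On the $d$-dimensional lattice, for $0<\eta\le1$, the tolerance version therefore needs only $O(\eta^{-d-2})$ iterations to satisfy every constraint within $O(\Lambda\eta)$, however many constraints there are.

For simultaneous orthogonal projections in the plain version, no averaging over iterations is needed.

**Proposition 14** *Consider a problem on $G$ in which each string performs one unrelaxed orthogonal projection $T_p$ onto a closed convex set. In the plain version,*
$$\max_p\|T_p(x^K)-x^K\|^2\le C\,Z(c/\sqrt K)/K.$$
*On the lattices of Corollary 11, the worst-case distance of $x^K$ from the farthest set is thus of exact order $K^{(d-2)/4}$.*

**Proof.** Fix $q$, take $\omega$ and $\alpha$ as in Proposition 7(i), and put $\Phi^k:=\sum_p\omega^p(\rho_p^k)^2$.

The set $\operatorname{Fix}T_p$ is the intersection over $y$ of the half-spaces in $z$ defined by (1), and their normals are supported in $J_p$. So membership in it depends only on the components in $J_p$. Consequently,
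$$(\rho_p^{k+1})^2\le\sum_{j\in J_p}(x_j^{k+1}-\bar x_j^p)^2.$$

Fix $j$, and let $b_j$ be the mean of the $\bar x_j^p$, $p\in I_j$, with weights $\omega^p$. Then
$$s_j\omega_j(x_j^{k+1}-b_j)=\sum_{p\in I_j}(\omega_j-\omega^p)(\bar x_j^p-b_j).$$
By (9) and the Cauchy–Schwarz inequality,
$$\Big(\sum_{p\in I_j}\omega^p\Big)(x_j^{k+1}-b_j)^2\le e^\alpha(e^\alpha-1)^2\sum_{p\in I_j}\omega^p(\bar x_j^p-b_j)^2.$$
Here $e^\alpha(e^\alpha-1)^2\le9\alpha^2\le1/K$. The variance identity and the minimizing property of $b_j$ give
$$\sum_{p\in I_j}\omega^p(\bar x_j^p-x_j^{k+1})^2\le\Big(1+\frac1K\Big)\sum_{p\in I_j}\omega^p(\bar x_j^p-x_j^k)^2.$$
Summing over $j$ yields $\Phi^{k+1}\le(1+1/K)\Phi^k$. Therefore, by (10),
$$(\rho_q^K)^2\le\Phi^K\le\frac eK\sum_{k<K}\Phi^k\le\frac{C\,Z(\alpha)}K.$$
The matching lower bound on the lattice is Proposition 9(i) with $k=K$. ■
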